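# Reinforcement Learning in Linear MDPs with Optimal Horizon Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of episodes needed to learn a linear Markov decision process (MDP) depends on the horizon $H$, when the total reward of an episode is at most one. For tabular MDPs this number is known to be independent of $H$. For linear MDPs, existing upper bounds contain powers of $\log H$, and it has been unclear whether any dependence is necessary. We prove that the dependence is exactly logarithmic. With $d$ features and two actions, every learner needs $\Omega(d\log H/\epsilon)$ episodes to find an $\epsilon$-optimal policy, so horizon-independent learning is impossible already at $d=6$. Conversely, $\mathrm{poly}(d/\epsilon)\cdot\log H$ episodes suffice for any number of states and actions. The upper bound uses a constraint sampling scheme in which a capped collection of value estimates is formed first and a fresh sample is drawn afterwards. The sample size of an iteration then does not depend on $H$. Both results concern sample complexity, and the algorithm is not computationally efficient.

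## 1. Introduction

Episodic MDPs are the standard model for learning to make long sequences of decisions. Jiang and Agarwal (2018) asked whether the length $H$ of an episode is itself a source of statistical difficulty. They proposed bounding the total reward of an episode by one and counting episodes, so that the problem can be compared fairly with a contextual bandit.

For tabular MDPs with time-homogeneous dynamics, the question is settled. Wang et al. (2020) and Zhang, Ji, and Du (2021) obtained bounds that are polylogarithmic in $H$. Li, Wang, and Yang (2021) removed $H$ entirely, and Zhang, Ji, and Du (2022) did so with polynomial dependence on the numbers of states and actions. Zhou et al. (2026) recently achieved a horizon-independent regret bound with the asymptotically optimal leading term.

Under linear function approximation, only the polylogarithmic stage has been reached. Such bounds are known for linear mixture MDPs (Zhang et al. 2021, Zhou and Gu 2022) and linear stochastic shortest path problems (Chen et al. 2022). The work closest to ours is Zhang, Lee, Chen, and Du (2024), who treat the linear MDPs of Jin et al. (2020). Their computationally inefficient algorithm has regret $d^{5.5}\sqrt K+d^{6.5}$ over $K$ episodes, up to factors polylogarithmic in $H$ and the other parameters. See Zhao et al. (2026, Appendix D) for a recent account. We know of no lower bound for linear MDPs that grows with $H$, and of no upper bound that is linear in $\log H$.

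There is a structural reason why several logarithms appear in these analyses. Exploration may take of order $d\log H$ stages. At every stage, the confidence sets must hold over a class of value functions whose metric entropy is again of order $d\log H$. The two costs multiply.

Our remedy has a parallel in approximate linear programming (ALP). Fathi and Lee (2026) generate basis functions by applying the Bellman operator to the current value estimate. Their sampled method caps the number of functions retained and draws new constraints only after those functions are fixed. The scenario argument of Calafiore and Campi (2006) then gives a sample size governed by the cap. Like them, we use fresh samples and a scenario argument. Each iteration forms a capped collection of value estimates, runs the greedy policies that attain their Bellman backups, and turns the new episodes into constraints. In place of their linear program, we use iterative reweighting (Littlestone and Warmuth 1994, Clarkson 1995). The horizon then affects only the number of iterations.

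Several other ingredients are borrowed. The low rank of average Bellman residuals is due to Jiang et al. (2017), and Agarwal and Zhang (2022) and Foster et al. (2023) combined it with exponential weights, at a cost polynomial in $H$. The slow growth of optimal values in Lemma 4 comes from Zhang, Lee, Chen, and Du (2024). Replacing a deadline by a sum of memoryless phases is a device of Carr (1998). Our lower bound is related to the logarithmic regret bounds for quadratic losses in dynamic pricing (Broder and Rusmevichientong 2012).

Section 2 defines the model. Section 3 gives the lower bound, Section 4 gives the upper bound, and Section 5 concludes. Appendix A contains the proofs.

## 2. MDP Formulation

Consider an MDP with a countable state set, a finite action set, and an initial distribution $\nu$. Taking action $a$ in state $s$ produces a non-negative reward with mean $r(s,a)$ and a next state with distribution $P(\cdot\mid s,a)$. Their joint law depends only on $(s,a)$. In an episode, the learner starts at $s_1\sim\nu$ and takes $H$ actions. It observes the rewards $R_1,\dots,R_H$ and the states $s_1,\dots,s_{H+1}$.

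**Assumption 1 (Linear MDP).** There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that
$$r(s,a)=\phi(s,a)^\top\theta,\qquad P(s'\mid s,a)=\phi(s,a)^\top\mu(s').$$
The unknown parameters satisfy $\|\theta\|_2\le\sqrt d$, and $\|\sum_{s'}f(s')\mu(s')\|_2\le\sqrt d$ whenever $\|f\|_\infty\le1$.

**Assumption 2 (Bounded total reward).** From any state and under any policy, the first $H$ rewards sum to at most one almost surely.

Policies may be randomized and history dependent. We write $\rho(\pi)$ for the expected total reward of an episode under $\pi$. Let $U_n(s)$ be the optimal expected reward over $n$ steps from $s$, and let $\mathrm{OPT}:=\mathbb E_{s\sim\nu}U_H(s)$. A policy is $\epsilon$-optimal if $\rho(\pi)\ge\mathrm{OPT}-\epsilon$.

The sample complexity $K(d,H,\epsilon)$ is the least number of episodes with which some learner returns an $\epsilon$-optimal policy with probability at least $1/2$, in every MDP satisfying both assumptions.

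**Throughout, $\tilde O$ hides only powers of $\log(2d/\epsilon)$, or of $\log(2D/\epsilon)$ for the dimension $D$ defined below. It never hides a function of $H$.**

### 2.1 Bellman Operator Framework

The functions $U_1,\dots,U_H$ have $dH$ parameters in total. To reduce this number, we let the learner keep time with a random clock.

A *clock* is a pair $(J,p)$, where $J$ is a positive integer, $p\in(0,1]$, and $J/p\le H$. Its phase starts at $1$ and, after each step, increases by one with probability $p$, independently of everything else. Let $\ell$ be the number of steps needed to reach phase $J+1$, and set
$$L:=\min\{\ell,H\},\qquad \zeta:=\mathbb P(\ell>H),\qquad D:=dJ.$$
The extended state $x_h=(s_h,j_h)$ includes the phase. We write $R:=\sum_{h\le L}R_h$ and $\tilde\rho(\pi):=\mathbb E^\pi R$. Actions after step $L$ are arbitrary, so $\tilde\rho(\pi)\le\rho(\pi)$.

For a bounded function $Q(s,j,a)$ with $j\le J$, put $V_Q(s,j):=\max_aQ(s,j,a)$ and $V_Q(s,J+1):=0$. Let $\pi_Q$ be a greedy policy for $Q$, and let $v(Q):=\mathbb E_{s\sim\nu}V_Q(s,1)$. The Bellman operator is
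$$(\mathcal TQ)(s,j,a):=r(s,a)+\sum_{s'}P(s'\mid s,a)\big[(1-p)V_Q(s',j)+pV_Q(s',j+1)\big].$$
By Assumption 1, $\mathcal TQ$ belongs to the space
$$\mathcal L:=\{(s,j,a)\mapsto\phi(s,a)^\top w_j:\ w_1,\dots,w_J\in\mathbb R^d\},$$
whose dimension is at most $D$.

When later phases are held fixed, $\mathcal T$ is a $(1-p)$-contraction in phase $j$. It therefore has a unique bounded fixed point $Q^*\in\mathcal L$, the optimal action-value function of the process run for all $\ell$ steps. That process collects at most $\lceil\ell/H\rceil$ by Assumption 2, and $\mathbb E\ell\le H$, so $0\le Q^*\le2$. We call any $Q\in\mathcal L$ with $0\le Q\le2$ an *estimate*.

For an estimate $Q$ and $0\le t\le L$, define the cumulative slack and cumulative residual of an episode by
$$G_Q^t:=\sum_{h\le t}\big[V_Q(x_h)-Q(x_h,a_h)\big],\qquad Z_Q^t:=\sum_{h\le t}\big[Q(x_h,a_h)-R_h-V_Q(x_{h+1})\big].$$
Both are observable. We omit the superscript when $t=L$.

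**Lemma 1 (Basic properties of slacks and residuals).** *The following hold for every estimate $Q$ and policy $\pi$.*

*(i) $Z_Q^t=V_Q(x_1)-\sum_{h\le t}R_h-G_Q^t-V_Q(x_{t+1})$. In particular, $-G_Q^t-3\le Z_Q^t\le2$.*

*(ii) Let $\tau\le L$ be a random time such that each event $\{\tau\ge h\}$ is determined by the history up to and including $a_h$. Then*
$$\mathbb E^\pi Z_Q^\tau=\mathbb E^\pi\sum_{h\le\tau}(Q-\mathcal TQ)(x_h,a_h).\tag{1}$$

*(iii) $\tilde\rho(\pi)\le v(Q^*)$. Moreover, for every positive integer $b$,*
$$\mathbb P^\pi(G_{Q^*}>6b)\le2^{-b},\qquad \mathbb E^\pi\big[G_{Q^*}\mathbf 1\{G_{Q^*}>6b\}\big]\le(6b+4)2^{-b}.$$

In ALP terms, (1) pairs the slack of the constraint $Q\ge\mathcal TQ$ with a dual vector, the occupancy measure of the stopped policy. Parts (i) and (iii) show that $Z_{Q^*}$ has constant magnitude, although it is a sum of up to $H$ terms.

## 3. A Lower Bound for the Number of Episodes

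Let $k:=\lfloor(d-2)/4\rfloor$, $m:=\lfloor(H-1)^{1/3}\rfloor$, and $\lambda:=5/m^2$. Assume $d\ge6$ and $m\ge13$, and fix $q\in(0,1]$.

The hard MDP has a *goal* state, an absorbing *failure* state, and $k$ components. The goal pays reward one and leads to the failure state. No other state pays a reward. Component $i$ consists of the states $(i,\alpha)$ with $\alpha\in\{0,1/m,\dots,(m-1)/m\}$, and it has a hidden point $\vartheta_i\in[0,1)$. Two actions are available at $(i,\alpha)$.

- **Pass** leads to a uniformly random state of component $i$.
- **Try** leads to the goal with probability $\lambda$ and to failure with probability $f_{\vartheta_i}(\alpha)$. Otherwise it acts like pass. Here
$$f_\vartheta(\alpha):=\tfrac12\sin^2\big(\pi(\alpha-\vartheta)\big).$$

An episode starts at a uniformly random component state with probability $q$, and at the failure state otherwise.

Since $f_\vartheta(\alpha)$ is linear in $(1,\cos2\pi\alpha,\sin2\pi\alpha)$, each component needs only four features. A good policy must locate $\vartheta_i$ to precision of order $H^{-1/3}$. We show that each constant-factor gain in precision costs a constant number of failures in expectation, and an episode can pay for only one failure.

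**Theorem 1 (Logarithmic dependence is necessary).** *These MDPs satisfy Assumptions 1 and 2 and have $\mathrm{OPT}\ge3q/4$. Let the $\vartheta_i$ be independent and uniform. If a learner uses $K$ episodes and returns $\hat\pi$ with $\mathbb E\rho(\hat\pi)\ge q/4$, then*
$$\frac{Kq}{k}+1\ \ge\ 2^{-17}\big\lfloor\log_2(m^2/80)\big\rfloor.\tag{2}$$
*Consequently, there are absolute constants $c,H_0>0$ such that, for all $d\ge6$, $H\ge H_0$, and $\epsilon\le1/4$,*
$$K(d,H,\epsilon)\ \ge\ c\,\frac{d\log H}{\epsilon}.$$

The theorem also excludes horizon-independent regret bounds. Take $q=1$, and let $\hat\pi$ be the policy of a uniformly chosen episode. Whenever $K$ violates (2), the expected regret exceeds $K/2$. Since expected regret does not decrease with $K$, the minimax regret is $\Omega(\min\{K,d\log H\})$ for $H\ge H_0$.

The kernel is affine, with known coefficients, in the $2k$ numbers $\cos2\pi\vartheta_i$ and $\sin2\pi\vartheta_i$. The same lower bounds therefore hold for linear mixture MDPs. They do not conflict with the tabular results, because the number of states grows with $H$.

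## 4. Constraint Sampling Scheme

We first give an algorithm that competes with $v(Q^*)$ for a given clock. Section 4.4 then chooses the clock so that $v(Q^*)$ is nearly as large as $\mathrm{OPT}$.

### 4.1 Problem Formulation and Properties

Fix $\epsilon,\delta\in(0,1)$ and a clock with $\zeta\le\epsilon/32$. Set
$$\kappa:=\frac{\epsilon}{48\sqrt D},\qquad M:=60D,\qquad B:=6b+1,\qquad \beta:=\frac{\kappa}{2D(B+5)},$$
$$N:=\left\lceil\frac3\beta+\frac{2(B+5)^2}{\kappa^2}\ln(120M)\right\rceil,$$
where $b$ is the least positive integer with $2^b\ge20MN$. Because $N$ is only quadratic in $b$, we have $b=O(\log(2D/\epsilon))$ and
$$N=\tilde O\big(D\epsilon^{-2}+D^{3/2}\epsilon^{-1}\big).$$
Given $D$, none of these quantities depends on $H$. We write $\bar Z_Q:=Z_Q\mathbf 1\{G_Q\le B\}$, which takes values in $[-B-3,2]$.

**Definition 1 (Exposed estimate).** A policy $\pi$ *exposes* an estimate $Q$ if at least one of the following holds:

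- (E1) $\mathbb P^\pi(G_Q>B)>\beta$;
- (E2) $|\mathbb E^\pi\bar Z_Q|>2\kappa$;
- (E3) $v(Q)\le\tilde\rho(\pi)+\epsilon/4$.

The first two conditions show that $Q$ differs from $Q^*$. The third shows that $Q$ promises little beyond what $\pi$ already earns.

**Lemma 2 (Number of unexposed estimates).** *Let $Q_0,\dots,Q_M$ be any estimates. There are at most $2D+1$ indices $j$ such that $Q_j$ is exposed by none of the policies $\pi_{Q_i}$ with $i\ne j$.*

Lemma 2 plays the role that the bound on support constraints plays in scenario optimization. Its proof must reconcile two requirements. Residuals have low rank by (1), but only their truncated versions can be estimated from a number of episodes independent of $H$. Truncating each estimate separately destroys the rank bound. We recover it by stopping all the unexposed estimates at one common time, which (E1) shows to be almost harmless.

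### 4.2 Learning Method

Let $\xi:=\kappa/(8H)$, and let $\mathcal N$ be a maximal $\xi$-separated set of estimates in the supremum norm. The usual volume comparison gives
$$|\mathcal N|\le(1+4/\xi)^D.\tag{3}$$
By maximality, some $Q^\circ\in\mathcal N$ satisfies $\|Q^\circ-Q^*\|_\infty\le\xi$.

> **Algorithm 1: Value learning with constraint sampling**
>
> **Initialization.** Give each $Q\in\mathcal N$ weight one. Set $T:=\lceil16\log_2(4|\mathcal N|/\delta)\rceil$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw $Q_1,\dots,Q_M$ independently from $\mathcal N$, in proportion to the weights. Let $\pi_i:=\pi_{Q_i}$.
> 2. Then run $N$ new episodes with each $\pi_i$. Let $\hat{\mathbb E}_i$ denote the average over these episodes.
> 3. Halve the weight of every $Q\in\mathcal N$ that violates, for some $i$, at least one of these constraints:
>    - (S1) $G_Q\le B$ in every episode of $\pi_i$;
>    - (S2) $|\hat{\mathbb E}_iZ_Q|\le\kappa$;
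>    - (S3) $\hat{\mathbb E}_i[V_Q(x_1)-R]>\epsilon/4+\kappa$.
> 4. Record a policy $\pi_i$ maximizing $\hat{\mathbb E}_iR$ as the *winner* of the iteration. Discard the episodes.
>
> **Return.** Choose $n_0:=\lceil\log_2(4/\delta)\rceil$ iterations independently and uniformly. Run each of their winners for $\lceil8\epsilon^{-2}\ln(8n_0/\delta)\rceil$ episodes, and return the one with the largest average of $R$.

The sample in step 2 is too small to be accurate for all of $\mathcal N$ at once. The next two statements show that this is not needed. It suffices to judge a random estimate and the single estimate $Q^\circ$ correctly most of the time.

**Proposition 1 (Scenario bound on the penalized weight).** *Given the past, the expected fraction of the total weight carried by the estimates penalized in an iteration is at least $9/10$.*

**Lemma 3 (Protection of the near-optimal estimate).** *Call an iteration sound if either $Q^\circ$ is not penalized or the winner $\pi$ satisfies $\tilde\rho(\pi)\ge v(Q^*)-\epsilon/2$. Given the past, each iteration is sound with probability at least $9/10$.*

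### 4.3 Performance Guarantee

By Proposition 1, the total weight decays geometrically. Hence $Q^\circ$ must be penalized often, and Lemma 3 turns most of these penalties into good winners.

**Theorem 2 (Learning with a clock).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 returns a policy $\hat\pi$ with $\tilde\rho(\hat\pi)\ge v(Q^*)-\epsilon$. The number of episodes is*
$$\tilde O\left(\frac{D^2}{\epsilon^2}+\frac{D^{5/2}}{\epsilon}\right)\cdot\Big(D\log(2H)+\log^2(2/\delta)\Big).$$

One special case is the discounted objective. Take $J=1$ and $p=1-\gamma$, with $H\ge\ln(32/\epsilon)/(1-\gamma)$. Then $\zeta=\gamma^H\le\epsilon/32$, $v(Q^*)$ is the optimal discounted value, and $\tilde\rho(\pi)$ is at most the discounted value of $\pi$. At constant confidence, Theorem 2 yields an $\epsilon$-optimal stationary policy from $\tilde O(d^3\epsilon^{-2}+d^{7/2}\epsilon^{-1})\log H$ episodes.

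### 4.4 The Choice of Clock

For the fixed-horizon objective, we use a clock that almost always expires shortly before step $H$. The following fact bounds the cost of finishing early.

**Lemma 4 (Slow growth of optimal values; after Zhang, Lee, Chen, and Du 2024).** *For $1\le n\le H$, we have $0\le U_n-U_{n-1}\le2d/n$ at every state.*

**Theorem 3 (Logarithmic dependence is sufficient).** *Under Assumptions 1 and 2, an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from*
$$\tilde O\big(d^{21/2}\epsilon^{-8}\big)\cdot\big(\log(2H)+\log^2(2/\delta)\big)$$
*episodes. Together with Theorem 1, this gives*
$$K(d,H,\epsilon)=\Theta(\log H)\qquad\text{as }H\to\infty$$
*for every fixed $d\ge6$ and $\epsilon\in(0,1/4]$.*

### 4.5 Discussions

Once the clock is chosen, the horizon enters the episode count only through the size of the net in (3). No union bound is taken over that net or over the iterations, which is why there is not even an additional $\log\log H$ factor. The single logarithm measures the precision needed to specify a value function, and Theorem 1 shows that this precision must be paid for in episodes.

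The two bounds match in $H$ only. The dependence of Theorem 3 on $\epsilon$ is worse than the $\epsilon^{-2}$ implied by Zhang, Lee, Chen, and Du (2024). The loss comes from the $\tilde O(d^2/\epsilon^2)$ phases of the clock and does not occur in the discounted case. Algorithm 1 also stores a weight for each of $(2HD/\epsilon)^{O(D)}$ estimates, so it is not computationally efficient.

## 5. Conclusion

We have answered the question of Jiang and Agarwal (2018) for linear MDPs. Long horizons are harder than short ones, unlike in the tabular case, and the number of episodes grows exactly as $\log H$.

Two questions remain. One is the optimal coefficient of $\log H$ as a function of $d$ and $\epsilon$. The other is whether a polynomial-time algorithm can attain a single logarithm.

## References

Agarwal A, Zhang T (2022) Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. *COLT*.

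Alon N (2009) Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing* 18.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

Calafiore GC, Campi MC (2006) The scenario approach to robust control design. *IEEE Transactions on Automatic Control* 51(5).

Carr P (1998) Randomization and the American put. *Review of Financial Studies* 11(3).

Chen L, Jain R, Luo H (2022) Improved no-regret algorithms for stochastic shortest path with linear MDP. *ICML*. arXiv:2112.09859.

Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2).

Fathi M, Lee CG (2026) Approximate dynamic programming with basis function learning. arXiv:2611.24737.

Foster DJ, Golowich N, Qian J, Rakhlin A, Sekhari A (2023) Model-free reinforcement learning with the decision-estimation coefficient. *NeurIPS*.

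Jiang N, Agarwal A (2018) Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*.

Jiang N, Krishnamurthy A, Agarwal A, Langford J, Schapire RE (2017) Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.

Jin C, Yang Z, Wang Z, Jordan MI (2020) Provably efficient reinforcement learning with linear function approximation. *COLT*.

Li Y, Wang R, Yang LF (2021) Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*.

Littlestone N, Warmuth MK (1994) The weighted majority algorithm. *Information and Computation* 108(2).

Wang R, Du SS, Yang LF, Kakade SM (2020) Is long horizon RL more difficult than short horizon RL? *NeurIPS*.

Zhang Z, Ji X, Du SS (2021) Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.

Zhang Z, Ji X, Du SS (2022) Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*.

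Zhang Z, Lee JD, Chen Y, Du SS (2024) Horizon-free regret for linear Markov decision processes. *ICLR*. arXiv:2403.10738.

Zhang Z, Yang J, Ji X, Du SS (2021) Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*.

Zhao Q, Di Q, He J, Zhao H, Ji K, Gu Q (2026) Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.

Zhou D, Gu Q (2022) Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.

Zhou R, Zhang Z, Fazel M, Du SS (2026) Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.

## Appendix A

*Proof of Lemma 1.* The sum $Z_Q^t+G_Q^t=\sum_{h\le t}[V_Q(x_h)-R_h-V_Q(x_{h+1})]$ telescopes. This gives the identity in (i). The bounds follow from $G_Q^t\ge0$, $0\le V_Q\le2$, and Assumption 2.

Given the history through $a_h$, the conditional mean of $R_h+V_Q(x_{h+1})$ is $(\mathcal TQ)(x_h,a_h)$. Multiplying by $\mathbf 1\{\tau\ge h\}$ and summing over $h\le H$ gives (ii).

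For (iii), we have $\mathbb E^\pi Z_{Q^*}=0$ by (ii). Part (i) then gives
$$\tilde\rho(\pi)+\mathbb E^\pi G_{Q^*}\le v(Q^*)\le2.$$
The same calculation applies after any history, so the conditional mean of the remaining slack is always at most $2$. Each increment of the slack is also at most $2$. Thus, when the slack first exceeds $6i$, it is at most $6i+2$. By Markov's inequality, it then goes on to exceed $6(i+1)$ with conditional probability at most $1/2$. Since $\mathbb P^\pi(G_{Q^*}>6)\le1/3$, induction gives the tail bound. Finally, given that the slack exceeds $6b$, its final value has mean at most $(6b+2)+2$. $\square$

*Proof of Theorem 1.*

*Step 1 (the assumptions hold).* Assign one coordinate to the goal, one to the failure state, and four to each component. Any other coordinates are zero. The goal, the failure state, and the pass action of each component have the corresponding unit vectors as features. The try action at $(i,\alpha)$ has feature $(1,\cos2\pi\alpha,\sin2\pi\alpha)/\sqrt2$ in the remaining three coordinates of component $i$. The reward vector is the unit vector of the goal.

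Let $\|g\|_\infty\le1$, and let $\bar g_i$ be the average of $g$ on component $i$. The expectation of $g$ after a try is
$$\Big[(\tfrac34-\lambda)\bar g_i+\lambda g(\text{goal})+\tfrac14g(\text{failure})\Big]+\frac{\bar g_i-g(\text{failure})}{4}\cos2\pi(\alpha-\vartheta_i).$$
This is linear in the try feature, with squared coefficient norm at most $2(1+1/4)<3$. Every other coordinate has a coefficient of magnitude at most one. The total squared norm is at most $4k+2\le d$, which proves Assumption 1. Assumption 2 holds because the goal is visited at most once.

*Step 2 (the optimal value).* In component $i$, consider the policy that tries only at a grid point nearest to $\vartheta_i$ modulo one. There $f:=f_{\vartheta_i}(\alpha)\le\pi^2/(8m^2)\le\lambda/4$. Each step leads to the goal with probability $\lambda/m$ and to failure with probability $f/m$. The goal is therefore reached within $H-1$ steps with probability
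$$\frac{\lambda}{\lambda+f}\left[1-\Big(1-\frac{\lambda+f}{m}\Big)^{H-1}\right]\ge\frac45(1-e^{-5})\ge\frac34.$$
Hence $\mathrm{OPT}\ge3q/4$.

*Step 3 (success requires many tries).* For each $i$, consider the following experiment. Draw the hidden points and run the learner. Then run $\hat\pi$ for one additional episode, starting uniformly in component $i$. Let $\sigma_i$ be the probability that this last episode earns the reward. Since $\mathbb E\rho(\hat\pi)=(q/k)\sum_i\sigma_i$, the average of the $\sigma_i$ is at least $1/4$.

Let $S$ be the number of tries in component $i$ during the whole experiment, and let $\alpha_1,\dots,\alpha_S$ be their locations. Put $\omega:=\lfloor\log_2(m^2/80)\rfloor$, and fix $n\in\{1,2,4,\dots,2^{\omega-1}\}$. The probability that one of the first $2n$ tries reaches the goal is at most $2n\lambda\le1/16$. Therefore
$$\mathbb P(S\ge2n)\ge\sigma_i-1/16.\tag{4}$$

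*Step 4 (nearby hidden points are hard to distinguish).* Let $u:=1/(64\sqrt n)$, and fix the hidden points of the other components. Let $\mathbb P_\vartheta$ be the law, when $\vartheta_i=\vartheta$, of the transcript up to the $2n$-th try in component $i$ or the end of the experiment, whichever comes first. Addition to $\vartheta$ is modulo one.

As functions of $\vartheta$, $\sqrt{f_\vartheta(\alpha)}$ is $\pi/\sqrt2$-Lipschitz and $f_\vartheta(\alpha)$ is $\pi/2$-Lipschitz. Since $1-\lambda-f_\vartheta(\alpha)\ge1/4$, its square root is also $\pi/2$-Lipschitz. The two outcome laws of a try under $\vartheta$ and $\vartheta+u$ therefore have Hellinger affinity at least
$$1-\tfrac12\big(\pi^2/2+\pi^2/4\big)u^2\ge1-4u^2.$$
All other steps have the same conditional law in the two cases. By backward induction on the transcript, the affinity $\mathfrak a$ of $\mathbb P_\vartheta$ and $\mathbb P_{\vartheta+u}$ is at least $(1-4u^2)^{2n}\ge1-8nu^2$. Hence
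$$d_{\mathrm{TV}}(\mathbb P_\vartheta,\mathbb P_{\vartheta+u})\le\sqrt{1-\mathfrak a^2}\le4u\sqrt n=1/16.\tag{5}$$

*Step 5 (each scale costs failures).* Define
$$\Lambda_\vartheta:=\sum_{t=n+1}^{\min\{2n,S\}}f_\vartheta(\alpha_t).$$
Under $\mathbb P_\vartheta$, its mean is the expected number of failures among tries $n+1,\dots,2n$. For every $\alpha$,
$$f_\vartheta(\alpha)+f_{\vartheta+u}(\alpha)=\tfrac12\big[1-\cos(\pi u)\cos\big(\pi(2\alpha-2\vartheta-u)\big)\big]\ge\sin^2(\pi u/2)\ge u^2.$$
On $\{S\ge2n\}$, it follows that $\Lambda_\vartheta+\Lambda_{\vartheta+u}\ge nu^2=2^{-12}$, so one of the two terms is at least $2^{-13}$. By (5),
$$\mathbb P_\vartheta(\Lambda_\vartheta\ge2^{-13})+\mathbb P_{\vartheta+u}(\Lambda_{\vartheta+u}\ge2^{-13})\ge\mathbb P_\vartheta(S\ge2n)-1/16.$$
Now average over all hidden points. The two terms on the left have the same average, by translation invariance. With (4), this shows that the expected number of failures among tries $n+1,\dots,2n$ is at least $2^{-14}(\sigma_i-1/8)$.

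*Step 6 (counting episodes).* The $\omega$ ranges of tries are disjoint. Each episode contains at most one failed try, and the expected number of episodes starting in component $i$ is $Kq/k+1$. Thus
$$Kq/k+1\ge2^{-14}\omega(\sigma_i-1/8).$$
Averaging over $i$ proves (2).

For the last claim, take $q=4\epsilon$. An $\epsilon$-optimal policy has value at least $q/2$, so a learner that succeeds with probability $1/2$ has $\mathbb E\rho(\hat\pi)\ge q/4$. The claim follows from (2), since $k\ge d/9$ and $\omega=\frac23\log_2H-O(1)$. $\square$

*Proof of Lemma 2.* Write $\pi_j:=\pi_{Q_j}$, and call $j$ *unexposed* if no $\pi_i$ with $i\ne j$ exposes $Q_j$.

*Step 1 (almost all unexposed estimates overpromise).* At most one unexposed index satisfies $v(Q_j)\le\tilde\rho(\pi_j)+\epsilon/4$. Indeed, if two such indices had $\tilde\rho(\pi_j)\le\tilde\rho(\pi_i)$, then $\pi_i$ would expose $Q_j$ through (E3). If the lemma fails, there is therefore a set $I$ of $n=2D+1$ unexposed indices with
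$$v(Q_j)-\tilde\rho(\pi_j)>\epsilon/4\qquad(j\in I).\tag{6}$$

*Step 2 (a common stopping time).* Let $\tau$ be the largest $t\in\{0,\dots,L\}$ such that $G_{Q_j}^t\le B$ for every $j\in I$. Slacks are non-decreasing in $t$, so $\tau$ satisfies the condition of Lemma 1(ii). Define
$$\Gamma_{ij}:=\mathbb E^{\pi_i}Z_{Q_j}^\tau\qquad(i,j\in I).$$
By (1), row $i$ is one fixed linear functional applied to the functions $Q_j-\mathcal TQ_j\in\mathcal L$. Hence $\operatorname{rank}\Gamma\le D$.

*Step 3 (the entries).* Under $\pi_i$, the slack $G_{Q_i}$ is zero. Each of the other $2D$ slacks exceeds $B$ with probability at most $\beta$, because (E1) fails. Thus $\mathbb P^{\pi_i}(\tau<L)\le2D\beta$.

The variables $Z_{Q_j}^\tau$ and $\bar Z_{Q_j}$ agree on $\{\tau=L\}$, and both lie in $[-B-3,2]$. Therefore
$$\big|\Gamma_{ij}-\mathbb E^{\pi_i}\bar Z_{Q_j}\big|\le2D\beta(B+5)=\kappa.$$
Since (E2) fails, $|\Gamma_{ij}|\le3\kappa$ for $i\ne j$.

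For the diagonal, note that $V_{Q_j}(x_{L+1})=0$ unless $\ell>H$. Lemma 1(i) and (6) give
$$\Gamma_{jj}\ge\epsilon/4-2\zeta-\kappa\ge\epsilon/6.$$

*Step 4 (the rank).* Divide each column of $\Gamma$ by its diagonal entry, and call the result $\Gamma'$. Its diagonal entries equal one. Its other entries have magnitude at most $18\kappa/\epsilon\le(2D)^{-1/2}$.

The absolute trace of a square matrix is at most the sum of its singular values. By the Cauchy–Schwarz inequality, $(\operatorname{tr}\Gamma')^2\le\operatorname{rank}(\Gamma')\,\|\Gamma'\|_F^2$ (compare Alon 2009). Hence
$$\operatorname{rank}\Gamma\ge\frac{n^2}{n+n(n-1)/(2D)}=\frac n2>D,$$
which contradicts Step 2. $\square$

The next two proofs use one consequence of Hoeffding's inequality. If a statistic $X$ of an episode is fixed before the sample is drawn and takes values in an interval of length $B+5$, then
$$\mathbb P\Big(\big|\hat{\mathbb E}_iX-\mathbb E^{\pi_i}X\big|>\kappa/2\Big)\le2\exp\Big(-\frac{N\kappa^2}{2(B+5)^2}\Big)\le\frac1{60M}.\tag{7}$$

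*Proof of Proposition 1.* Condition on the past. Draw an additional estimate $Q_0$ in proportion to the current weights, independently of the rest of the iteration. The expected fraction in the statement is the probability that $Q_0$ is penalized.

The estimates $Q_0,\dots,Q_M$ are exchangeable. By Lemma 2, the probability that none of $\pi_1,\dots,\pi_M$ exposes $Q_0$ is at most $(2D+1)/(M+1)\le1/20$.

Now condition on all $M+1$ estimates, and fix an $i$ such that $\pi_i$ exposes $Q_0$. The episodes of $\pi_i$ are still independent and identically distributed.

- Under (E1), constraint (S1) is violated except with probability $(1-\beta)^N\le e^{-3}<1/20$.
- Under (E2), inequality (7) gives $|\hat{\mathbb E}_i\bar Z_{Q_0}|>\kappa$ except with probability $1/(60M)$. Then either (S1) is violated, or $\bar Z_{Q_0}=Z_{Q_0}$ in every episode and (S2) is violated.
- Under (E3), inequality (7) applied to $V_{Q_0}(x_1)-R$ shows that (S3) is violated except with probability $1/(60M)$.

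Thus $Q_0$ escapes the penalty with probability at most $1/20+1/20$. $\square$

*Proof of Lemma 3.* Since $\|Q^\circ-Q^*\|_\infty\le\xi$, we have
$$\|Q^\circ-\mathcal TQ^\circ\|_\infty\le2\xi,\qquad G_{Q^\circ}\le G_{Q^*}+2\xi H\le G_{Q^*}+1.$$
For every policy $\pi$, identity (1) gives $|\mathbb E^\pi Z_{Q^\circ}|\le2\xi H=\kappa/4$. The event $G_{Q^\circ}>B$ implies $G_{Q^*}>6b$. Also, $|Z_{Q^\circ}|\le G_{Q^*}+4$ by Lemma 1(i). Lemma 1(iii) now yields
$$\mathbb P^\pi(G_{Q^\circ}>B)\le2^{-b},\qquad |\mathbb E^\pi\bar Z_{Q^\circ}|\le\kappa/4+(B+7)2^{-b}\le\kappa/2.\tag{8}$$
The last inequality uses $2^b\ge20MN$ and $N\ge6(B+5)/\kappa$.

Condition on the past and on $\pi_1,\dots,\pi_M$, and consider two events.

- All $MN$ episodes have $G_{Q^\circ}\le B$. By (8), this fails with probability at most $1/20$.
- For every $i$, the averages of $\bar Z_{Q^\circ}$, $V_{Q^\circ}(x_1)-R$, and $R$ are within $\kappa/2$ of their means. By (7), this fails with probability at most $3M/(60M)=1/20$.

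When both events occur, $Q^\circ$ satisfies (S1) and (S2) for every $i$. If it is penalized, it must violate (S3) for some $i$. In that case
$$v(Q^\circ)-\tilde\rho(\pi_i)\le\epsilon/4+3\kappa/2.$$
The winner $\pi$ satisfies $\tilde\rho(\pi)\ge\tilde\rho(\pi_i)-\kappa$. Therefore
$$\tilde\rho(\pi)\ge v(Q^*)-\xi-\epsilon/4-5\kappa/2\ge v(Q^*)-\epsilon/2.\qquad\square$$

*Proof of Theorem 2.*

*Step 1 ($Q^\circ$ is penalized often).* By Proposition 1, each iteration multiplies the total weight by at most $0.55$ in conditional expectation. By Markov's inequality, the final total weight is at most $(4|\mathcal N|/\delta)\,0.55^T$ with probability at least $1-\delta/4$. If $Q^\circ$ is penalized $T^\circ$ times, its final weight is $2^{-T^\circ}$. Hence, on this event,
$$T^\circ\ge T\log_2(1/0.55)-\log_2(4|\mathcal N|/\delta)\ge0.86\,T-T/16\ge3T/4.$$

*Step 2 (many winners are good).* By Lemma 3 and the Azuma–Hoeffding inequality, the probability that more than $T/4$ iterations are unsound is at most $\exp(-2(0.15)^2T)\le\delta/4$. Outside these two failure events, at least $T/2$ iterations are sound and penalize $Q^\circ$. Their winners have $\tilde\rho\ge v(Q^*)-\epsilon/2$.

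*Step 3 (selection).* The $n_0$ chosen iterations include such a winner except with probability $2^{-n_0}\le\delta/4$. By Hoeffding's inequality, all $n_0$ evaluations are accurate to $\epsilon/4$ except with probability $\delta/4$. The returned policy then has $\tilde\rho\ge v(Q^*)-\epsilon$.

*Step 4 (episode count).* The algorithm uses $TMN+O(\epsilon^{-2}\log^2(2/\delta))$ episodes. By (3), $T=O(D\log(H/\kappa)+\log(2/\delta))$. Substituting $M$ and $N$ gives the stated bound. $\square$

*Proof of Lemma 4.* Let $F_0:=0$ and $F_n:=r+PU_{n-1}$, so that $U_n=\max_aF_n$. Each $F_n$ is linear in $\phi$, and $0\le F_{n-1}\le F_n\le1$ for $n\le H$. Put $\Delta_n:=\|F_n-F_{n-1}\|_\infty$. Then
$$\Delta_{n+1}\le\|U_n-U_{n-1}\|_\infty\le\Delta_n.$$

Let $d'\le d$ be the dimension of the span of the features. Choose state–action pairs $z_1,\dots,z_{d'}$ whose features have an absolute determinant, within that span, of at least half the supremum. By Cramer's rule, every feature is a combination of these features with coefficients in $[-2,2]$. Since $F_n-F_{n-1}\ge0$,
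$$\Delta_n\le2\sum_{i\le d'}(F_n-F_{n-1})(z_i).$$
Summing and telescoping gives $n\Delta_n\le\Delta_1+\dots+\Delta_n\le2d$. $\square$

*Proof of Theorem 3.* Let $\eta:=\epsilon/(32d)$ and $J_0:=\lceil2\eta^{-2}\ln(64/\epsilon)\rceil$. We construct a clock with
$$J\le2J_0,\qquad\zeta\le\epsilon/64,\qquad v(Q^*)\ge\mathrm{OPT}-\epsilon/2.\tag{9}$$

If $H\le2J_0$, take $J=H$ and $p=1$. Then $\ell=H$ and $v(Q^*)=\mathrm{OPT}$, so (9) holds.

Otherwise, take $J=J_0$ and $p=J/((1-\eta)H)\le1$, and let $n:=\lceil(1-2\eta)H\rceil\ge H/2$. The mean of $\mathrm{Bin}(H,p)$ is $J/(1-\eta)$, and the mean of $\mathrm{Bin}(n-1,p)$ is at most $(1-\eta)J$. Chernoff's bounds give
$$\zeta=\mathbb P\big(\mathrm{Bin}(H,p)<J\big)\le e^{-\eta^2J/2}\le\epsilon/64,$$
$$\mathbb P(\ell<n)=\mathbb P\big(\mathrm{Bin}(n-1,p)\ge J\big)\le e^{J(\eta+\ln(1-\eta))}\le e^{-\eta^2J/2}\le\epsilon/64.$$

By Lemma 4, $U_H-U_n\le2d(H-n)/n\le8d\eta=\epsilon/4$. Let $\pi$ follow an optimal $n$-step policy and ignore the clock. Since the clock is independent of its trajectory, Lemma 1(iii) gives
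$$v(Q^*)\ge\tilde\rho(\pi)\ge\mathbb P(\ell\ge n)\,\mathbb E_{s\sim\nu}U_n(s)\ge\mathrm{OPT}-\epsilon/4-\epsilon/64.$$
This proves (9).

Run Algorithm 1 with this clock and accuracy $\epsilon/2$. By Theorem 2, with probability at least $1-\delta$,
$$\rho(\hat\pi)\ge\tilde\rho(\hat\pi)\ge v(Q^*)-\epsilon/2\ge\mathrm{OPT}-\epsilon.$$
Finally, $D\le2dJ_0=\tilde O(d^3\epsilon^{-2})$, so $D^3\epsilon^{-2}+D^{7/2}\epsilon^{-1}=\tilde O(d^{21/2}\epsilon^{-8})$. $\square$
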